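\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Haus}{\mathcal{H}^2}
\newcommand{\tri}{\mathcal{T}}
\newcommand{\tin}{\tri^{\mathrm{in}}}
\newcommand{\tout}{\tri^{\mathrm{out}}}
\newcommand{\dX}{\partial X}
\newcommand{\att}{\mathcal{D}}
\newcommand{\var}[2]{\mu_{(#1,#2)}}
\newcommand{\vardis}[2]{\boldsymbol{\mu}_{(#1,#2)}}
\newcommand{\avg}[1]{\Big\langle #1\Big\rangle}
\DeclareMathOperator{\mdiv}{div}

\title{The matching problem between functional shapes on surfaces with boundary:
the sharp rate $h^{5/8}$}
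\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nardi, Charlier and Trouv\'e proved that the $P_1$ discretization of the $BV$
matching energy between functional shapes $\Gamma$-converges. In order to cover a
surface with boundary, their triangulations of mesh size $h$ may overhang it by
an area $O(h)$.

We find the exact worst-case rate of convergence of the minima on these
triangulations. For a $C^\infty$ surface, and a target discretized with accuracy
$O(h)$, an overhang of area at most $A$ gives an error at most
$C(h^{2/3}+A^{5/8})$. Conversely, we construct one planar surface and one target
for which the error is at least $cA^{5/8}$, for every small $A\geq h$, on
suitable meshes of equilateral triangles. The sharp rate is therefore $h^{5/8}$,
and it is dictated by the boundary. In the same example the discrete minimizers
stay at $L^1$ distance at least $ch^{1/2}$ from the unique continuous minimizer.

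The exponent depends on the attachment term. For the Rudin--Osher--Fatemi model
with bounded data the sharp exponent is $3/5$. For smooth kernel norms the upper
bound holds with $2/3$.
\end{abstract}

\section{Introduction}

\paragraph{Context and previous work.}
A functional shape (fshape) is a surface carrying a scalar signal. Charlier,
Charon and Trouv\'e \cite{CCT} compare two such objects by turning them into
measures, called functional varifolds. Given a surface $X$ with boundary and a
target fshape $(Y,g)$, Nardi, Charlier and Trouv\'e \cite{NCT} minimize
\[
E(f)=\|f\|_{BV(X)}+\|\var{X}{f}-\var{Y}{g}\|^2 ,
\]
where the last norm is dual to $C^1_0$. They discretize $E$ by continuous
piecewise affine functions and prove that the discrete energies $E_h$
$\Gamma$-converge to $E$. In particular $\min E_h\to\min E$. No rate is given.

Their triangulations are shape regular and satisfy a condition on the normals in
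the spirit of \cite{MT}. The distinctive assumption concerns the boundary. A
polyhedral surface cannot in general be projected bijectively onto a surface with
curved boundary. So the triangulation is allowed to be larger than $X$, provided
that the excess part, which we call the \emph{overhang}, has area $O(h)$. The
overhang changes the area and the varifold term by $O(h)$, and one could expect
the same of the minimum. We show that its effect can be much larger.

The closest quantitative results concern the convex Rudin--Osher--Fatemi (ROF)
model \cite{ROF} on flat domains that are meshed exactly. Mollifying and then
interpolating gives an energy error $O(h^{1/2})$, see \cite{WL} and
\cite[Chapter 10]{Bartels}. Caillaud and Chambolle \cite{CC} found the order
$h^{2/3}$ for isotropic finite differences and a diagonal straight edge.
Nonconforming elements reach $O(h)$ when there is a Lipschitz dual solution
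\cite{CP}, an assumption examined in \cite{BTW,BK}. On surfaces, the approximation
of the boundary has been analyzed for the Laplace--Beltrami equation
\cite{BHLLM}. We know of no earlier rate for the $BV$ matching problem, and of no
earlier sharp estimate for a total variation problem in terms of the area added
to its domain.

\paragraph{Contributions.}
We keep the assumptions of \cite{NCT} on the triangulations, except that the bound
$A$ on the area of the overhang becomes a free parameter. We assume that $X$ is
$C^\infty$ and that the discrete target is within $O(h)$ of the continuous one.
For every target and all small $h$ and $A$, Theorem \ref{upper} gives
\[
-C(h+A)\ \leq\ \min E_h-\min E\ \leq\ C\big(h^{2/3}+A^{5/8}\big).
\]
Nothing is assumed about the minimizers or about a dual solution.

The main result, Theorem \ref{lower}, is the converse. We construct a planar
surface $X$ and a target for which $E$ has a unique minimizer $f_*$. For all small
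$h\leq A$ we then construct a triangulation on which every discrete minimizer
$f_h$ satisfies
\[
E_h(f_h)-\min E\geq cA^{5/8},\qquad \|f_h-f_*\|_{L^1(X)}\geq cA^{1/2}.
\]
This triangulation is made of congruent equilateral triangles, contains $X$, and
lies within distance $h$ of $X$. For $A=h$ it satisfies every hypothesis of
\cite{NCT}. Thus the convergence of minima in \cite{NCT} can be improved to the
rate $h^{5/8}$, and no further.

The exponent has the following origin. Attach a flap of width $d$ and depth $A/d$
at a point where a jump of the optimal signal meets $\dX$. Continuing the jump
across the flap costs $A/d$. The alternative is to move its endpoint by $d$, by
bending the jump over a length $\lambda$. This adds $d^2/\lambda$ to the total
variation. If the bending preserves areas, it transports a mass $d\lambda$ over a
distance $\lambda$, which costs $d\lambda^2$ in the dual norm. The three costs
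are balanced when
\[
\frac Ad=\frac{d^2}{\lambda}=d\lambda^2=A^{5/8},\qquad d=A^{3/8},\quad
\lambda=A^{1/8}.
\]
The lower bound must also exclude diffuse signals, which split the jump and pass
on both sides of the flap. This is done with test functions that are nonlinear in
the signal. The upper bound must treat an arbitrary minimizer and an arbitrary
overhang. This is done with an area-preserving flow along $\dX$, whose speed is
proportional to the amount of overhang nearby.

The method applies to other attachment terms. For the ROF model with bounded data
the sharp exponent is $3/5$ (Theorem \ref{rof}). For smooth kernel norms as in
\cite{CCT} the error is $O(h^{2/3}+A^{2/3})$ (Theorem \ref{rkhs}). So the
worst-case rate is strictly slower for the dual norm of \cite{NCT} than for the
kernel norms that it replaces. We do not claim that either exponent $2/3$ is
optimal.

Several ingredients are borrowed. Mollification followed by interpolation is the
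scheme of \cite{WL,Bartels}. The cancellation of first order terms between two
opposite deformations is used by Valkonen \cite{Valkonen} and by Chambolle and
{\L}asica \cite{CL} to study jump sets. Choosing a good translation by averaging
is a standard device of geometric measure theory, compare \cite{FF}. Proposition
\ref{stability} is a nonlinear relative of the inequality
$\|v'\|_\infty\leq C\|v\|_{1}^{1/5}\|v''\|_2^{4/5}$ on the half-line
\cite{Gabushin}.

\paragraph{Structure of the paper.}
Section \ref{sec-var} fixes the continuous problem. Section \ref{sec-bv} studies
optimal signals near the boundary, and Section \ref{sec-tri} describes the
discretization. The upper bound is proved in Section \ref{sec-upper} and the lower
bound in Section \ref{sec-lower}. Section \ref{sec-other} treats the other
attachment terms. An approximation result is proved in the Appendix.

\section{Functional varifolds and the matching problem}\label{sec-var}

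\begin{hyp}\label{hypX}
$X\subset\R^3$ is a compact, connected, oriented $C^\infty$ surface with nonempty
$C^\infty$ boundary. The target consists of a compact surface $Y$ and a signal
$g\in BV(Y)$.
\end{hyp}

Integrals on surfaces are taken with respect to $\Haus$, and integrals on curves
with respect to length. We write $\|f\|_{BV(X)}=\|f\|_{L^1(X)}+|Df|(X)$, where
the variation is computed in the interior of $X$. We refer to \cite{AFP} for the
standard properties of $BV$ functions.

Let $Z=\R^3\times G(3,2)\times\R$ carry the product Riemannian metric, where
$G(3,2)$ is the Grassmannian of unoriented planes. The last variable is denoted
by $t$. The functional varifold (fvarifold) of $(X,f)$ and the dual norm are
\[
\var{X}{f}(\varphi)=\int_X\varphi(x,T_xX,f(x)),\qquad
\|\mu\|=\sup\{\mu(\varphi):\varphi\in C^1_0(Z),\ \|\varphi\|_{C^1}\leq1\}.
\]
Here $\|\varphi\|_{C^1}$ is either the sum or the maximum of $\|\varphi\|_\infty$
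and $\|D\varphi\|_\infty$. All our proofs cover both conventions. For a finite
measure $\mu$, cutting off and mollifying shows that the supremum can be taken
over bounded Lipschitz functions, with the Lipschitz constant in place of
$\|D\varphi\|_\infty$. It is then attained, by the Arzel\`a--Ascoli theorem.

We set
\[
\att(f)=\|\var{X}{f}-\var{Y}{g}\|,\qquad E(f)=\|f\|_{BV(X)}+\att(f)^2 .
\]
We have $\att\leq\Haus(X)+\Haus(Y)$ and $|\att(f)-\att(v)|\leq\|f-v\|_{L^1(X)}$.
Hence
\begin{equation}\label{lip}
|\att(f)^2-\att(v)^2|\leq C\|f-v\|_{L^1(X)} ,
\end{equation}
and $E$ has a minimizer by the direct method.

Throughout, $C$ and $c$ are positive constants that depend only on $X$, on the
target and on the constant $C_0$ of Section \ref{sec-tri}. A parameter is
\emph{small} if it is below such a constant.

\section{Optimal signals near the boundary}\label{sec-bv}

Let $y$ be the geodesic distance to $\dX$, and let $S_r=\{y<r\}\subset X$. For
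some $y_0\in(0,1]$, the collar $S_{2y_0}$ has coordinates $(s,y)$, where $s$ is
the arc length on $\dX$. In these coordinates the metric is $dy^2+J^2ds^2$, with
$J$ smooth, $1/2\leq J\leq2$ and $J(s,0)=1$.

We first show that the variation of a minimizer does not concentrate at $\dX$.

\begin{prop}[{\bf Collar estimate}]\label{collar}
Every minimizer $f$ of $E$ satisfies
\begin{equation}\label{eq-collar}
\|f\|_{L^\infty(X)}\leq C,\qquad |Df|(S_r)\leq Cr\quad\text{for all }r>0 .
\end{equation}
\end{prop}

\begin{proof}
We have $\|f\|_{BV(X)}\leq E(0)\leq C$. By \eqref{lip}, there is a constant
$\Lambda$ such that
\begin{equation}\label{quasi}
|Df|(X)\leq|Dv|(X)+\Lambda\|f-v\|_{L^1(X)}\qquad\text{for all }v\in BV(X).
\end{equation}
With $v=\min(f,t_0)$, the coarea formula gives
\[
\int_{t_0}^\infty|D\mathbf 1_{\{f>t\}}|(X)\,dt\leq
\Lambda\int_{t_0}^\infty\Haus(\{f>t\})\,dt .
\]
For $t\geq t_0$ we have $\Haus(\{f>t\})\leq C/t_0$. If $t_0$ is a large constant,
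the relative isoperimetric inequality yields
$|D\mathbf 1_{\{f>t\}}|(X)\geq c\Haus(\{f>t\})^{1/2}\geq2\Lambda\Haus(\{f>t\})$.
Hence $f\leq t_0$, and in the same way $f\geq-t_0$.

Let $M(r)=|Df|(S_r)$, and let $V(r)$ be the variation of $s\mapsto f(s,r)$. By
slicing, for almost every $r<y_0$ we have $V(r)\leq M'(r)$, and both traces of $f$
on $\{y=r\}$ equal $f(\cdot,r)$. For such an $r$, define $v=f$ outside $S_r$ and
$v(s,y)=f(s,r)$ in $S_r$. Then
\[
|Dv|(X)=|Df|(X)-M(r)+rV(r),\qquad\|f-v\|_{L^1(X)}\leq CrM(r).
\]
So \eqref{quasi} gives $M(r)\leq rM'(r)+CrM(r)$ almost everywhere. As $M$ is
nondecreasing, the singular part of its derivative is nonnegative. Therefore
$e^{Cr}M(r)/r$ is nondecreasing on $(0,y_0)$. Since $M\leq C$, this proves
\eqref{eq-collar}.
\end{proof}

We shall approximate $f$ by a smooth function, together with a slowly varying
majorant of its gradient.

\begin{defn}[{\bf Regular pairs}]\label{pair}
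Let $0<\epsilon\leq1$. A pair $(u,m)$ of smooth functions on $X$, with $m>0$, is
$\epsilon$-regular if
\[
|u|\leq C,\qquad|\nabla u|\leq m,\qquad
|\nabla^2u|+|\nabla m|\leq\frac{C}{\epsilon}m,\qquad
\int_{S_r}m\leq Cr\quad\text{for all }r>0.
\]
\end{defn}

For such a pair, $m$ varies by a bounded factor on sets of diameter
$O(\epsilon)$. The last condition gives $\int_Xm\leq C$ and $\int_{\dX}m\leq C$.

\begin{prop}[{\bf Approximation}]\label{smooth}
Let $f\in BV(X)$ satisfy \eqref{eq-collar}. For every small $\epsilon$ there is an
$\epsilon$-regular pair $(u,m)$ such that
\[
\|u-f\|_{L^1(X)}\leq C\epsilon,\qquad\int_Xm\leq|Df|(X)+C\epsilon .
\]
\end{prop}

The proof is a convolution with a heavy-tailed kernel, and is given in the
Appendix.

We now slide a regular pair along the boundary. Fix a smooth function
$\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and is supported in
$[0,1)$. Let $0<\lambda\leq y_0$, let $0<d\leq\lambda^2$ be small, and let
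$a\in C^\infty(\dX)$ satisfy
\begin{equation}\label{speed}
|a^{(j)}|\leq Cd\lambda^{-j},\qquad j=0,\dots,3 .
\end{equation}
Define
\begin{equation}\label{xi}
H(s,y)=a(s)\,y\,\chi(y/\lambda),\qquad
\xi=J^{-1}\big(\partial_yH\,\partial_s-\partial_sH\,\partial_y\big).
\end{equation}
The field $\xi$ is divergence free, is supported in $S_\lambda$, and equals
$a\,\partial_s$ on $\dX$. Its flow $\Phi_\tau$ therefore consists of
area-preserving diffeomorphisms of $X$. We denote by
$\langle\,\cdot\,\rangle=\frac12\int_{-1}^1\cdot\;d\tau$ the average in $\tau$.

\begin{lem}[{\bf Sliding}]\label{slide}
Let $(u,m)$ be $\epsilon$-regular, and let $u_\tau=u\circ\Phi_\tau$ for
$|\tau|\leq1$. There are functions $m_\tau\leq2\,m\circ\Phi_\tau$ such that
$(u_\tau,m_\tau)$ is $\epsilon$-regular and
\[
\avg{\int_Xm_\tau}\leq\int_Xm+C\frac{d^2}{\lambda}.
\]
\end{lem}

\begin{proof}
By \eqref{speed}, $|\nabla^j\xi|\leq Cd\lambda^{-j}$ for $j=0,1,2$. So the singular
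values of $D\Phi_\tau$ are $1+O(d/\lambda)$, where $d/\lambda\leq\sqrt d$ is small,
and the second derivatives of $\Phi_\tau$ are bounded. Define $m_\tau>0$ by
\[
m_\tau^2=|\nabla u_\tau|^2+\big(m^2-|\nabla u|^2\big)\circ\Phi_\tau .
\]
Then $|\nabla u_\tau|\leq m_\tau=(1+O(d/\lambda))\,m\circ\Phi_\tau$. The chain rule
gives $|\nabla^2u_\tau|\leq Cm_\tau/\epsilon$ and
$|\nabla(m_\tau^2)|\leq Cm_\tau^2/\epsilon$. Since $\Phi_\tau$ preserves area and
maps $S_r$ into $S_{2r}$, the pair $(u_\tau,m_\tau)$ is $\epsilon$-regular.

Let $Q$ be the metric of $X$ on covectors, and let $Q_\tau=(\Phi_\tau)_*Q$. Then
$|\nabla u_\tau|^2\circ\Phi_{-\tau}=Q_\tau(du,du)$. By concavity of the square
root,
\begin{equation}\label{concave}
m_\tau\circ\Phi_{-\tau}\leq m+\frac{(Q_\tau-Q)(du,du)}{2m}.
\end{equation}
The second Lie derivative satisfies
$|\mathcal L_\xi^2Q|\leq C(|\nabla\xi|^2+|\xi||\nabla^2\xi|)\leq Cd^2/\lambda^2$.
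Hence $Q_\tau-Q=-\tau\mathcal L_\xi Q+O(d^2/\lambda^2)$ in $S_\lambda$, while
$Q_\tau=Q$ elsewhere. We integrate \eqref{concave} over $X$ and average in $\tau$.
The linear term disappears, and the remainder is at most
$Cd^2\lambda^{-2}\int_{S_\lambda}m\leq Cd^2/\lambda$.
\end{proof}

\section{Triangulations and discretization}\label{sec-tri}

\subsection{Admissible triangulations}

A triangulation is a surface with boundary formed by finitely many affine
triangles, any two of which are disjoint or meet in a common vertex or edge. Since
$X$ has positive reach, the nearest point projection $\pi$ onto $X$ is well defined
and $2$-Lipschitz on a neighborhood $U$ of $X$ \cite[Theorem 4.8]{Federer}. We
denote by $n$ the unit normal of $X$, and we fix a constant $C_0\geq4$.

\begin{defn}[{\bf $(h,A)$-admissible triangulations}]\label{adm}
For a triangulation $\tri\subset U$, let
\[
\tin=\tri\cap\{x+\zeta n(x):x\in X,\ |\zeta|\leq h\},\qquad
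\tout=\tri\setminus\tin .
\]
We say that $\tri$ is $(h,A)$-admissible if:
\begin{enumerate}[label=$(\roman*)$]
\item the diameter of each triangle is at most $C_0h$, and at most $C_0$ times its
inradius;
\item $\pi$ maps $\tin$ bijectively onto $X$, and maps $\tout$ into $\dX$;
\item for $z\in\tin$, each triangle containing $z$ makes an angle at most $C_0h$
with $T_{\pi(z)}X$;
\item $\Haus(\tout)\leq A$.
\end{enumerate}
We denote by $\omega$ the image under $\pi$ of the area measure of the overhang
$\tout$. It is a measure on $\dX$ of mass at most $A$.
\end{defn}

\begin{rem}[{\bf Comparison with \cite{NCT}}]
In \cite{NCT} one has $A=O(h)$, and $\tri$ lies in the normal $h$-neighborhood of
an extension $X^{+\eta}$ of $X$ by a collar of small width $\eta$. This implies
$\tri\subset U$ and $\pi(\tout)\subset\dX$. The other conditions are the same, so
our upper bound applies to those triangulations. The examples of Section
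\ref{sec-lower} also satisfy the condition involving $X^{+\eta}$.
\end{rem}

\subsection{The discrete energy}

Let $\PP_1(\tri)$ be the space of continuous functions that are affine on each
triangle. For $f\in\PP_1(\tri)$, the lift $f^\ell:X\to\R$ is defined by
$f^\ell\circ\pi=f$ on $\tin$. The discrete fvarifold is
\[
\vardis{\tri}{f}=\sum_T\Haus(T)\,\delta_{(z_T,V_T,f(z_T))},
\]
where $z_T$ and $V_T$ are the barycenter and the tangent plane of the triangle
$T$. A rate of convergence requires some accuracy of the discrete target.

\begin{hyp}\label{hypY}
The discrete target is a finite measure $\nu_h$ on $Z$ with
$\|\nu_h-\var{Y}{g}\|\leq C_0h$.
\end{hyp}

For instance, let $g$ be piecewise Lipschitz, with jumps along finitely many smooth
arcs, and sample it at the projected vertices of an $(h,O(h))$-admissible
triangulation of $Y$. The resulting discrete fvarifold is within $O(h)$ of
$\var{Y}{g}$, because the overhang and the triangles near the jumps have total
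area $O(h)$. This covers the target of Section \ref{sec-lower}.

The discrete energy of \cite{NCT} is
\[
E_h(f)=\|f\|_{W^{1,1}(\tri)}+\|\vardis{\tri}{f}-\nu_h\|^2,\qquad f\in\PP_1(\tri),
\]
where $\|f\|_{W^{1,1}}=\|f\|_{L^1}+\|\nabla f\|_{L^1}$. It is continuous and
coercive, so it has a minimizer. From now on, Hypotheses \ref{hypX} and \ref{hypY}
are in force, $\tri$ is $(h,A)$-admissible, and $h$ and $A$ are small.

\begin{lem}[{\bf From the triangulation to the surface}]\label{transfer}
For every $f\in\PP_1(\tri)$,
\[
\big|E_h(f)-E(f^\ell)-\|f\|_{W^{1,1}(\tout)}\big|\leq
C\big(A+h+h\|f\|_{W^{1,1}(\tri)}\big).
\]
\end{lem}

\begin{proof}
The map $\pi:\tin\to X$ is a piecewise smooth homeomorphism. Above the interior of
$X$, its differential is the orthogonal projection on the tangent plane, followed
by a map $\mathrm{Id}+O(h)$. By $(iii)$, its singular values on each triangle are
$1+O(h)$. Thus $f^\ell\in W^{1,\infty}(X)$ and
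\begin{equation}\label{lift}
\|f^\ell\|_{L^1(X)}=(1+O(h))\|f\|_{L^1(\tin)},\qquad
\|\nabla f^\ell\|_{L^1(X)}=(1+O(h))\|\nabla f\|_{L^1(\tin)} .
\end{equation}
Let $\|\varphi\|_{C^1}\leq1$. Replacing $\vardis{\tri}{f}(\varphi)$ by
$\sum_T\int_T\varphi(z,V_T,f(z))$ causes an error at most
$Ch\int_\tri(1+|\nabla f|)$. The overhang contributes at most $A$ to this sum. On
$\tin$, the change of variables $x=\pi(z)$ modifies the position, the tangent plane
and the area element by $O(h)$. Therefore
\[
\|\vardis{\tri}{f}-\var{X}{f^\ell}\|\leq C\big(A+h+h\|\nabla f\|_{L^1(\tri)}\big).
\]
Both attachment terms are bounded, so the claim follows from Hypothesis
\ref{hypY}.
\end{proof}

\subsection{Discretization of regular pairs}

Let $I_hu\in\PP_1(\tri)$ take the value $u(\pi(z))$ at each vertex $z$. The triangle
inequality would give an error $h/\epsilon$ in the total variation of $I_hu$. This
leads to the rate $h^{1/2}$, which would hide the effect of the overhang. We need
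the square of this error.

\begin{lem}[{\bf Interpolation}]\label{interp}
If $(u,m)$ is $\epsilon$-regular and $h\leq\epsilon$, then
\begin{align}
\|(I_hu)^\ell-u\|_{L^1(X)}&\leq Ch,\label{i1}\\
\|I_hu\|_{W^{1,1}(\tout)}&\leq CA+C\int_{\dX}m\,d\omega,\label{i2}\\
\int_X|\nabla(I_hu)^\ell|&\leq\int_Xm+C\Big(h+\frac{h^2}{\epsilon^2}\Big).\label{i3}
\end{align}
\end{lem}

\begin{proof}
Let $T$ be any triangle and $z\in T$. The function $u\circ\pi$ has Lipschitz
constant at most $Cm(\pi(z))$ on $T$. By shape regularity,
\begin{equation}\label{crude}
|\nabla I_hu(z)|\leq Cm(\pi(z)),\qquad|I_hu(z)-u(\pi(z))|\leq Ch\,m(\pi(z)).
\end{equation}
Together with $|I_hu|\leq C$, this gives \eqref{i1} and \eqref{i2}.

Let $X'=X\setminus S_{C_1h}$. The constant $C_1$ is chosen so that each triangle
whose projection meets $X'$ projects entirely into the interior of $X$. By
\eqref{crude}, the collar $S_{C_1h}$ contributes at most $Ch$ to the left-hand side
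of \eqref{i3}. On the triangles above $X'$, the function $u\circ\pi$ is smooth,
with Hessian at most $C(m\circ\pi)/\epsilon$. The usual interpolation estimates
\cite{Ciarlet} show that $e=(I_hu)^\ell-u$ satisfies
\[
|e|\leq Ch^2m/\epsilon,\qquad|\nabla e|\leq Chm/\epsilon\qquad\text{on }X'.
\]
From $|p|\leq(m^2+|p|^2)/(2m)$ and $|\nabla u|\leq m$ we get
\[
|\nabla u+\nabla e|\leq m+\frac{\nabla u}{m}\cdot\nabla e+\frac{|\nabla e|^2}{2m}.
\]
The integral of the last term over $X'$ is at most $Ch^2/\epsilon^2$. We integrate
the middle term by parts. Since $|\mdiv(\nabla u/m)|\leq C/\epsilon$ and
$\int_{\partial X'}m\leq C\int_{\dX}m\leq C$, we obtain
\[
\int_{X'}\frac{\nabla u}{m}\cdot\nabla e\leq
\frac C\epsilon\int_{X'}|e|+\int_{\partial X'}|e|\leq C\frac{h^2}{\epsilon^2}.
\qedhere
\]
\end{proof}

\section{Discrete problem and upper bound}\label{sec-upper}

\begin{thm}[{\bf Rate of convergence of the minima}]\label{upper}
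Assume Hypotheses \ref{hypX} and \ref{hypY}. For all small $h$ and $A$, and for
every $(h,A)$-admissible triangulation,
\[
-C(h+A)\leq\min_{\PP_1(\tri)}E_h-\min_{BV(X)}E\leq C\big(h^{2/3}+A^{5/8}\big).
\]
In particular, the error is $O(h^{5/8})$ when $A=O(h)$.
\end{thm}

\begin{proof}
A discrete minimizer $f_h$ satisfies $\|f_h\|_{W^{1,1}(\tri)}\leq E_h(0)\leq C$.
The first inequality then follows from Lemma \ref{transfer}.

For the second one, set
\[
\epsilon=\max\big(h^{2/3},A^{5/8}\big),\qquad d=\epsilon^{3/5},\qquad
\lambda=\epsilon^{1/5}.
\]
Then $d^2/\lambda=d\lambda^2=\epsilon$, $A\leq d\epsilon$ and
$h^2/\epsilon^2\leq\epsilon$. Let $f$ minimize $E$, and let $(u,m)$ be given by
Propositions \ref{collar} and \ref{smooth}. We choose the speed
\[
a(s)=\frac1\epsilon\int_{\dX}\chi\Big(\frac{|s-s'|}{2\lambda}\Big)\,d\omega(s').
\]
Here $|s-s'|$ is the distance along $\dX$, and points on different components do
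not interact. The function $a$ satisfies \eqref{speed}, and
\begin{equation}\label{a}
\frac{\omega([s-\lambda,s+\lambda])}{\epsilon}\leq a(s)\leq d,\qquad
\int_{\dX}\big(a+\lambda|a'|\big)\leq Cd\lambda .
\end{equation}
Let $(u_\tau,m_\tau)$ be given by Lemma \ref{slide}. Lemmas \ref{transfer} and
\ref{interp}, with \eqref{lip}, give
\begin{equation}\label{master}
E_h(I_hu_\tau)\leq\|u_\tau\|_{L^1(X)}+\int_Xm_\tau+\att(u_\tau)^2
+C\int_{\dX}m\circ\Phi_\tau\,d\omega+C\epsilon .
\end{equation}
We estimate the average in $\tau$ of each term.

\medskip\noindent{\bf Penalty term.}
The flow preserves area, so $\|u_\tau\|_{L^1(X)}=\|u\|_{L^1(X)}$. By Lemma
\ref{slide} and Proposition \ref{smooth}, the first two terms of \eqref{master}
have average at most $\|f\|_{BV(X)}+C\epsilon$.

\medskip\noindent{\bf Attachment term.}
For a test function $\varphi$, let $\tilde\varphi(x,t)=\varphi(x,T_xX,t)$. Since the
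flow preserves area,
\begin{equation}\label{transport}
\var{X}{u_\tau}(\varphi)=\int_X\tilde\varphi\big(\Phi_{-\tau}(x),u(x)\big).
\end{equation}
If $\|\varphi\|_{C^1}\leq1$, the derivative of this expression in $\tau$ is bounded
by $C\int_X|\xi|$. By \eqref{xi} and \eqref{a},
\[
\int_X|\xi|\leq C\lambda\int_{\dX}\big(a+\lambda|a'|\big)\leq Cd\lambda^2=C\epsilon .
\]
Hence $\att(u_\tau)^2\leq\att(u)^2+C\epsilon\leq\att(f)^2+C\epsilon$.

\medskip\noindent{\bf Overhang.}
Let $s$ belong to the support of $\omega$. Then $a(s)>0$, so the trajectory of $s$
stays in $\{a>0\}$. For $|\tau|\leq1$ it moves by at most $d\leq\lambda$. The change
of variables $s'=\Phi_\tau(s)$ gives
\[
\int_{-1}^1m(\Phi_\tau(s))\,d\tau\leq
\int_{\{a>0\}\cap[s-\lambda,s+\lambda]}\frac{m(s')}{a(s')}\,ds' .
\]
By Fubini's theorem and \eqref{a},
\[
\avg{\int_{\dX}m\circ\Phi_\tau\,d\omega}\leq
\int_{\{a>0\}}m(s')\frac{\omega([s'-\lambda,s'+\lambda])}{a(s')}\,ds'
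\leq\epsilon\int_{\dX}m\leq C\epsilon .
\]

Adding the three estimates, we obtain
$\min E_h\leq\langle E_h(I_hu_\tau)\rangle\leq E(f)+C\epsilon$.
\end{proof}

\begin{rem}[{\bf Evenly spread overhangs}]
Suppose that $\omega$ has density at most $Ch^{2/3}$ with respect to length, as for
a single flat rim of width $O(h)$. Then \eqref{master}, with $\tau=0$ and
$\epsilon=h^{2/3}$, bounds the error by $Ch^{2/3}$. The loss proved in the next
section is thus due to the concentration of the overhang, which a bound on its
area does not prevent.
\end{rem}

\section{The lower bound}\label{sec-lower}

\subsection{The two fshapes}

Let $X$ be a compact connected $C^\infty$ domain of the plane $\{x_3=0\}$ such that
\begin{gather*}
X\cap\{x_1\leq-2\}\subset[-3,-2]\times[0,1],\qquad
X\cap\{-2\leq x_1\leq7\}=[-2,7]\times[0,1],\\
\Haus(X\cap\{x_1\geq7\})=100 .
\end{gather*}
Let $Y$ be the graph over $X$ of a smooth nondecreasing function of $x_1$ that
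equals $0$ for $x_1\leq6$ and $1$ for $x_1\geq7$. We set
\[
f_*=\mathbf 1_{\{x_1<0\}}\ \text{ on }X,\qquad g=\mathbf 1_{\{x_1<0\}}\ \text{ on }Y .
\]
The jump of $f_*$ is a unit segment that meets $\dX$ at the origin, and the two
fshapes coincide around it. The distant mismatch makes $\att(f_*)$ large, so that
the squared norm reacts at first order to a change of signal. To measure this
change, let
\[
N(f)=\sup_\psi\int_X\big(\psi(x,f(x))-\psi(x,f_*(x))\big)\ \geq0 .
\]
The supremum is over the $1$-Lipschitz functions $\psi:\R^3\times\R\to[-1,1]$ that
vanish for $x_1\geq3$.

\begin{lem}\label{first-order}
For every $f\in BV(X)$ we have $\att(f)^2\geq\att(f_*)^2+20N(f)$.
\end{lem}

\begin{proof}
The measure $\sigma=\var{X}{f_*}-\var{Y}{g}$ is supported in $\{x_1\geq6,\ t=0\}$.
Its part in $\{x_1<7\}$ has total variation at most $3$. The rest is the difference
between a measure of mass $100$ and its unit translate in the direction $x_3$.
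Testing with $\frac12-\min(1,(x_3)_+)$, whose norm is at most $3/2$, we get
$\att(f_*)=\|\sigma\|\geq50$.

Let $\varphi$ be a Lipschitz test function of norm at most $1$ with
$\sigma(\varphi)=\|\sigma\|$. We can take it independent of $t$. Let
$\alpha_0\leq1$ be its supremum norm and $\alpha_1\leq1$ its Lipschitz constant.
Then
\[
50\leq\sigma(\varphi)\leq100\min(2\alpha_0,\alpha_1)+3,
\]
so that $\alpha_0\geq1/5$ and $\alpha_1\geq2/5$.

Let $\varphi_0$ be the truncation of $\varphi$ between $-\alpha_1(x_1-3)_+$ and
$\alpha_1(x_1-3)_+$. It is bounded by $\alpha_0$ and is $\alpha_1$-Lipschitz. It
vanishes for $x_1\leq3$ and equals $\varphi$ for $x_1\geq6$. If $\psi$ is as in the
definition of $N$, then $\varphi_0$ and $\psi$ are supported on opposite sides of
$\{x_1=3\}$. So $\varphi_0+\psi/5$ is still bounded by $\alpha_0$ and
$\alpha_1$-Lipschitz, and it has norm at most $1$. Testing
$\sigma+\var{X}{f}-\var{X}{f_*}$ with it gives
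$\att(f)\geq\att(f_*)+N(f)/5$. It remains to square this inequality.
\end{proof}

\subsection{Stability of the boundary values}

We write $\bar t=\min(1,t_+)$. Given a Lipschitz function $f$ on $X$, let $v=\bar f$
and define, for $0\leq y\leq1$,
\[
\Delta(y)=\int_{-1}^1|v-f_*|(x_1,y)\,dx_1,\qquad
r(y)=\int_{-1}^1|\partial_2v|(x_1,y)\,dx_1 .
\]

\begin{prop}[{\bf Stability}]\label{stability}
The signal $f_*$ is the unique minimizer of $E$. Let $f$ be Lipschitz and let
$\gamma=E(f)-E(f_*)$. Then
\begin{equation}\label{stab}
\Delta(0)\leq C\gamma^{3/5},
\end{equation}
and, for $0<\lambda\leq1$,
\begin{equation}\label{tilt}
\int_0^\lambda r(y)\,dy\leq\sqrt{2\gamma\lambda}+\gamma .
\end{equation}
\end{prop}

\begin{proof}
Let $f$ be Lipschitz and $N=N(f)$. We use four more functions of $y$, all defined
by integration in $x_1$ on the line $x_2=y$:
\begin{align*}
q&=\int_{-1}^1(v-f_*), & p&=\int_{-1}^1\min(v,1-v),\\
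j&=\int_{-1}^1|\partial_1v|, & b&=\int_{1/2\leq|x_1|\leq1}|v-f_*| .
\end{align*}
The function $q$ is the mean displacement of the jump, and $p$ measures its width.

\medskip\noindent{\bf Step 1: test functions.}
Let $\theta(x)$ and $\beta(t)$ be $1$-Lipschitz and bounded by $1$, with $\theta=0$
for $x_1\geq3$. Taking $\psi=\pm\theta\beta/2$, we get
\[
\Big|\int_X\theta\,\big(\beta(f)-\beta(f_*)\big)\Big|\leq2N .
\]
Let $\kappa=\min(1,(3-x_1)_+)$. We make four choices.
\begin{enumerate}[label=$(\alph*)$]
\item With $\theta=\kappa$ and $\beta=\bar t$, we get
$\|f\|_{L^1}-\|f_*\|_{L^1}\geq\int_X\kappa(v-f_*)\geq-2N$.
\item With $\theta=\kappa\max(-1,\min(x_1,1))$ and $\beta=\bar t$, the integrand is
$|\theta||v-f_*|$. Hence $\int_0^1b\leq4N$.
\item With $\theta=\kappa$ and $\beta=\min(\bar t,1-\bar t)$, we get
$\int_0^1p\leq2N$.
\item With $\theta=\frac13(\lambda-|x_2|)_+\min(1,(2-2|x_1|)_+)$ and $\beta=\bar t$,
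where $0<\lambda\leq1$, we get
\[
\Big|\int_0^\lambda(\lambda-y)\,q(y)\,dy\Big|\leq6N+\int_0^1b\leq10N .
\]
\end{enumerate}

\noindent{\bf Step 2: the energy gap.}
On each line there are points $x_-\in[-1,-1/2]$ and $x_+\in[1/2,1]$ such that
\begin{equation}\label{drop}
v(x_-,y)-v(x_+,y)\geq1-2b(y).
\end{equation}
In particular $j+2b\geq1$. Let $F=\sqrt{j^2+r^2}-1+2b$. Then
\begin{equation}\label{F}
F\geq j-1+2b\geq0,\qquad F\geq\sqrt{(j+2b)^2+r^2}-1\geq\sqrt{1+r^2}-1 .
\end{equation}
By Minkowski's inequality, $|Df|(X)\geq\int_0^1\sqrt{j^2+r^2}$, while
$|Df_*|(X)=1$. Lemma \ref{first-order}, $(a)$ and $(b)$ therefore give
\begin{equation}\label{gap}
\gamma\geq\int_0^1F-2\int_0^1b-2N+20N\geq\int_0^1F+10N .
\end{equation}
Let $\rho=\int_0^\lambda r$. By \eqref{F}, \eqref{gap} and Jensen's inequality,
$\sqrt{\lambda^2+\rho^2}-\lambda\leq\gamma$. This proves \eqref{tilt}.

\medskip\noindent{\bf Step 3: each slice is close to a step.}
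Fix $y$. By \eqref{drop}, the negative variation of $v(\cdot,y)$ on $[-1,1]$ is at
least $1-2b$. Its positive variation is thus at most $j-1+2b\leq F$. Let $x_0$ be
the first point of $[-1,1]$ where $v\leq1/2$, with $x_0=1$ if there is none. Before
$x_0$ we have $1-v=\min(v,1-v)$. After $x_0$ we have $v\leq1/2+F$, and hence
$v\leq\min(v,1-v)+2F$. Therefore
\[
\int_{-1}^1|v-\mathbf 1_{\{x_1<x_0\}}|\,dx_1\leq p+4F .
\]
It follows that $|x_0|\leq|q|+p+4F$, and then
\begin{equation}\label{slice}
\Delta\leq|q|+2p+8F .
\end{equation}

\noindent{\bf Step 4: proof of \eqref{stab}.}
The oscillations of $q$ and $\Delta$ on $[0,\lambda]$ are at most $\rho$. By $(d)$,
we have $|q|\leq\rho+20N/\lambda^2$ on $[0,\lambda]$. We average \eqref{slice} over
$[0,\lambda]$ and use $(c)$, \eqref{gap} and \eqref{tilt}:
\[
\Delta(0)\leq2\rho+\frac{20N}{\lambda^2}+\frac{4N+8\gamma}{\lambda}
\leq C\Big(\sqrt{\gamma\lambda}+\frac{\gamma}{\lambda^2}\Big).
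\]
If $0<\gamma\leq1$ we take $\lambda=\gamma^{1/5}$. If $\gamma=0$ any $\lambda$ will
do, and if $\gamma>1$ we use $\Delta(0)\leq2$.

\medskip\noindent{\bf Step 5: minimality and uniqueness.}
Lipschitz functions are dense in $BV(X)$ for the strict convergence, for which $E$
and $N$ are continuous. So \eqref{gap} gives $E(f)\geq E(f_*)+10N(f)$ on $BV(X)$,
and $f_*$ is a minimizer. If $f$ is any minimizer, then $N(f)=0$. The choice $(b)$
shows that $\bar f=f_*$ on $X\cap\{x_1<3\}$. Thus $|f|\geq f_*$, $|Df|(X)\geq1$ and
$\att(f)\geq\att(f_*)$. The equality $E(f)=E(f_*)$ forces $|f|=f_*$, and so
$f=f_*$.
\end{proof}

\subsection{Triangulations with a flap}

For $0<w\leq d\leq1/2$, we consider the flap $O=[-d,d]\times[-w,0]$. It is attached
to $X$ around the endpoint of the jump. We fold it like an accordion, so that it
stays close to $X$.

\begin{lem}\label{mesh}
For every small $h$ there is an $(h,2dw+h/2)$-admissible triangulation $\tri$ with
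the following properties. Its triangles are equilateral with side $ch$. We have
$\tin=X$, and every point of $\tri$ is at distance less than $h$ from $X$. Finally,
$\tri$ contains an intrinsically isometric copy of $O$, attached to $X$ along
$[-d,d]\times\{0\}$ and otherwise contained in $\tout$.
\end{lem}

\begin{proof}
Tile the plane by regular hexagons of side $h_1=ch$, and cut each into six
equilateral triangles. We place the tiling so that the lines
$x_2\in\frac{\sqrt3}{2}h_1\mathbb Z$ are unions of edges of triangles. Let $P$ be
the union of the closed hexagons that meet $X\cup O$. Two hexagons that meet share
a side, so $P$ is a surface with boundary. It lies within $2h_1$ of $X\cup O$, and
hence $\Haus(P\setminus X)\leq2dw+Ch_1$. We fix $c$ so that $Ch_1\leq h/2$ and
$4h_1<h$.

Let $y_1=-\frac{3\sqrt3}{2}h_1<-2h_1$. The set $P\cap\{|x_1|\leq1,\ x_2<y_1\}$, if
nonempty, consists of some number $k$ of rows of triangles. It lies in
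$\{|x_1|\leq d+2h_1\}$, and is attached to the rest of $P$ only along $\{x_2=y_1\}$.
We fold it along the lines that separate the rows. In the $(x_2,x_3)$ plane its
profile becomes a zigzag of $k$ segments of length $\frac{\sqrt3}{2}h_1$, starting
at $(y_1,0)$. Along each segment $x_2$ decreases by $h_1/(2k)$, while $x_3$
alternately rises and returns to $0$. This map is injective and is rigid on each
triangle. Its image lies within $4h_1$ of $X$, and does not meet the rest of $P$.
The resulting surface has all the stated properties.
\end{proof}

This triangulation lies in the normal $h$-neighborhood of the planar extension
$X^{+\eta}$ with $\eta=h$, and the angle between the normals vanishes on $\tin$. If
$dw=O(h)$, it therefore satisfies all the assumptions of \cite{NCT}.

We identify $O$ with its folded copy. For a Lipschitz function $f$ on $X\cup O$ and
$v=\bar f$, we define the contrast
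\[
\Theta(y)=\int_0^d\big(v(-x_1,y)-v(x_1,y)\big)\,dx_1,\qquad-w\leq y\leq1 .
\]

\begin{lem}[{\bf Cost of crossing the flap}]\label{flap}
If $\int_O|\nabla f|\leq w/4$, then $\Theta(0)\leq d/2$ and $\Delta(0)\geq d/2$.
\end{lem}

\begin{proof}
For $-w\leq y\leq0$ we have
\[
\Theta(0)\leq\Theta(y)+\int_O|\partial_2v|,\qquad
\Theta(y)\leq d\int_{-d}^d|\partial_1v|(x_1,y)\,dx_1 .
\]
Averaging in $y$ and using $w\leq d$, we get
$\Theta(0)\leq\frac{2d}{w}\int_O|\nabla f|\leq d/2$. The contrast of $f_*$ is $d$,
so $\Delta(0)\geq d-\Theta(0)$.
\end{proof}

\subsection{Sharpness of the rate}

\begin{thm}[{\bf Lower bound}]\label{lower}
Let $X$ and $(Y,g)$ be as above. For all small $A$ and all $0<h\leq A$ there is an
$(h,A)$-admissible triangulation, with the properties listed in Lemma \ref{mesh},
such that the following holds. For every discrete target satisfying Hypothesis
\ref{hypY} and every minimizer $f_h$ of $E_h$,
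\[
\min_{\PP_1(\tri)}E_h-\min_{BV(X)}E\geq cA^{5/8},\qquad
\|f_h^\ell-f_*\|_{L^1(X)}\geq cA^{1/2}.
\]
For $A=h$ these triangulations are admissible in the sense of \cite{NCT}, and the
error on the minimum lies between $ch^{5/8}$ and $Ch^{5/8}$.
\end{thm}

\begin{proof}
For a constant $K$ to be chosen, we apply Lemma \ref{mesh} with
\[
w=KA^{5/8},\qquad d=\frac{A^{3/8}}{4K}.
\]
Then $2dw+h/2\leq A$, and $w\leq d\leq1/2$ if $A$ is small in terms of $K$. Let
$f_h$ minimize $E_h$. Its lift is its restriction to $X$, which is Lipschitz. Set
$\gamma=E(f_h^\ell)-E(f_*)\geq0$. Since $h\leq A$, Lemma \ref{transfer} and Theorem
\ref{upper} give
\begin{equation}\label{budget}
\gamma+\int_O|\nabla f_h|\leq\min E_h-\min E+CA\leq C_*A^{5/8},
\end{equation}
where $C_*$ does not depend on $K$.

We take $K=4C_*$. Then Lemma \ref{flap} applies, and $\Delta(0)\geq d/2$. By
\eqref{stab},
\[
\gamma\geq cd^{5/3}\geq cA^{5/8}.
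\]
For small $A$, the first inequality in \eqref{budget} now gives the bound on the
minima.

Next, let $\lambda=c_1A^{1/8}$. By \eqref{tilt} and \eqref{budget},
\[
\int_0^\lambda r\leq\sqrt{2C_*c_1}\,A^{3/8}+C_*A^{5/8}\leq\frac d4
\]
if $c_1$ and $A$ are small. Hence $\Delta\geq d/4$ on $[0,\lambda]$. Since
truncation decreases the distance to $f_*$, we conclude that
$\|f_h^\ell-f_*\|_{L^1(X)}\geq d\lambda/4\geq cA^{1/2}$.
\end{proof}

\begin{rem}[{\bf Role of the finite element space}]
Proposition \ref{stability} and Lemma \ref{flap} show that
\[
E(f|_X)+\int_O|\nabla f|\geq\min E+\min\big(w/4,\,cd^{5/3}\big)
\]
for every Lipschitz function $f$ on $\tri$. So the loss cannot be removed by
subdividing the triangles, or by using continuous elements of higher degree. The
folding only serves to make the Hausdorff distance $O(h)$. The same lower bounds
hold on the flat triangulation $P$.
\end{rem}

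\section{Other attachment terms}\label{sec-other}

\subsection{The ROF model}

For $g\in L^\infty(X)$, consider
\[
R(f)=|Df|(X)+\|f-g\|_{L^2(X)}^2,\qquad
R_h(f)=\|\nabla f\|_{L^1(\tri)}+\|f^\ell-g\|_{L^2(X)}^2 .
\]
Here the cost $d\lambda^2$ of bending a jump becomes $d\lambda$. The constants may
depend on $\|g\|_\infty$.

\begin{thm}[{\bf The exponent $3/5$}]\label{rof}
Let $X$ be as in Hypothesis \ref{hypX}, and let $\tri$ be $(h,A)$-admissible with
$h$ and $A$ small. If $f$ and $f_h$ minimize $R$ and $R_h$, then
\[
|R_h(f_h)-R(f)|+\|f_h^\ell-f\|_{L^2(X)}^2\leq C\big(h^{2/3}+A^{3/5}\big).
\]
Conversely, there are $X$ and $g$ such that, for all small $h\leq A$, each of the
two terms on the left is at least $cA^{3/5}$ on an $(h,A)$-admissible triangulation
given by Lemma \ref{mesh}.
\end{thm}

\begin{proof}
{\bf Upper bound.}
By truncation, $|f|\leq\|g\|_\infty$. On uniformly bounded functions the attachment
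term is Lipschitz for the $L^1$ norm. So the proof of the collar estimate applies,
and $f$ satisfies \eqref{eq-collar}. We repeat the proof of Theorem \ref{upper}
with
\[
\epsilon=\max\big(h^{2/3},A^{3/5}\big),\qquad\lambda=\epsilon^{1/3},\qquad
a\equiv d=\epsilon^{2/3}.
\]
We still have $d^2/\lambda=\epsilon$. The attachment term is controlled by
\[
\|u_\tau-u\|_{L^1(X)}\leq\int_X|\xi||\nabla u|\leq Cd\int_{S_\lambda}m
\leq Cd\lambda=C\epsilon .
\]
Since the speed is constant,
\begin{equation}\label{constant}
\avg{\int_{\dX}m\circ\Phi_\tau\,d\omega}\leq\frac{A}{2d}\int_{\dX}m\leq C\frac Ad ,
\end{equation}
and $A/d\leq\epsilon$. Hence $R_h(f_h)\leq R(f)+C\epsilon$. On the other hand,
strong convexity and \eqref{lift} give
\begin{equation}\label{rof-budget}
\|f_h^\ell-f\|_{L^2(X)}^2\leq R(f_h^\ell)-R(f)\leq
R_h(f_h)-R(f)-\int_{\tout}|\nabla f_h|+Ch .
\end{equation}
This proves the first claim.

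\medskip\noindent{\bf Lower bound.}
Take $X$ and $f_*$ as in Section \ref{sec-lower}. Let
$\vartheta\in C_c^\infty((-2,2);[0,1])$ equal $1$ on $[-1,1]$, and let
$g=f_*+\vartheta'(x_1)/2$. For every Lipschitz function $f$, an integration by
parts gives
\[
\gamma:=R(f)-R(f_*)=\int_X\big(|\nabla f|+\vartheta\,\partial_1f\big)
+\|f-f_*\|_{L^2(X)}^2 .
\]
By approximation, $f_*$ is the minimizer of $R$. Let $v=\bar f$ and
$i(y)=v(-1,y)-v(1,y)\leq1$. For almost every $y$,
\[
\int_{-1}^1\big(|\nabla f|+\partial_1f\big)\,dx_1\geq
\int_{-1}^1\big(|\nabla v|+\partial_1v\big)\,dx_1\geq
\sqrt{i^2+r^2}-i\geq\sqrt{1+r^2}-1 .
\]
So \eqref{tilt} holds again.

We apply Lemma \ref{mesh} with $w=KA^{3/5}$ and $d=A^{2/5}/(4K)$, and we take
$f=f_h^\ell$. By \eqref{rof-budget}, $\gamma+\int_O|\nabla f_h|\leq C_*A^{3/5}$ with
$C_*$ independent of $K$. For $K=4C_*$, Lemma \ref{flap} gives $\Theta(0)\leq d/2$.
Let $\lambda=c_1A^{1/5}$ with $c_1$ small. By \eqref{tilt}, $\Theta\leq3d/4$ on
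$[0,\lambda]$. Thus $\int_{-d}^d|v-f_*|\,dx_1\geq d/4$ for $0\leq y\leq\lambda$, and
the Cauchy--Schwarz inequality yields
\[
\|f_h^\ell-f_*\|_{L^2(X)}^2\geq\frac{d\lambda}{32}\geq cA^{3/5}.
\]
The bound on the energies follows from \eqref{rof-budget}.
\end{proof}

\subsection{Kernel norms}

Let $W$ be a Hilbert space continuously embedded in $C_0^2(Z)$, such as the
Gaussian kernel spaces of \cite{CCT}. We define $E^W$ and $E_h^W$ by replacing the
dual norm with $\|\cdot\|_{W'}$ in $E$ and $E_h$. The constants may depend on $W$.

\begin{thm}[{\bf Kernel norms}]\label{rkhs}
Under the assumptions of Theorem \ref{upper},
\[
\big|\min E_h^W-\min E^W\big|\leq C\big(h^{2/3}+A^{2/3}\big).
\]
\end{thm}

\begin{proof}
Since $\|\cdot\|_{W'}\leq C\|\cdot\|$, inequality \eqref{lip}, Proposition
\ref{collar} and Lemma \ref{transfer} remain true. We repeat the proof of Theorem
\ref{upper} with
\[
\epsilon=\max\big(h^{2/3},A^{2/3}\big),\qquad\lambda=y_0,\qquad
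a\equiv d=\epsilon^{1/2}.
\]
Then $d^2/\lambda\leq C\epsilon$, and the overhang term is at most $C\epsilon$ by
\eqref{constant}. Let $\sigma_\tau=\var{X}{u_\tau}-\var{Y}{g}$. Differentiating
\eqref{transport} twice in $\tau$, we get
\[
\|\sigma_\tau-\sigma_0\|_{W'}\leq Cd,\qquad
\|\sigma_\tau+\sigma_{-\tau}-2\sigma_0\|_{W'}\leq Cd^2 .
\]
Expanding the squares in the Hilbert space $W'$ gives
$\|\sigma_\tau\|_{W'}^2+\|\sigma_{-\tau}\|_{W'}^2\leq2\|\sigma_0\|_{W'}^2+Cd^2$. On
average, the attachment term therefore increases by at most $C\epsilon$.
\end{proof}

\section*{Appendix: Approximation of $BV$ signals by regular pairs}

\begin{proof}[Proof of Proposition \ref{smooth}]
Let $\Sigma\subset\R^3$ be a compact smooth surface obtained by adding a thin collar
to $X$. The normal $n$ and the coordinates $(s,y)$ extend to $\Sigma$, with $y<0$
outside $X$. We extend $f$ by even reflection in $y$, and multiply it by a cut-off
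function that equals $1$ near $X$ and vanishes near $\partial\Sigma$. By
\eqref{eq-collar}, the resulting function $\hat f$ is bounded and satisfies
\begin{equation}\label{A1}\tag{A.1}
|D\hat f|(\Sigma)\leq C,\qquad|D\hat f|(\dX)=0,\qquad
|D\hat f|(\{|y|<r\})\leq Cr .
\end{equation}

For $z\in\R^3$, let $k(z)=c\,\epsilon^4(\epsilon^2+|z|^2)^{-3}$, where $c$ is chosen
so that $k$ has integral $1$ on planes through the origin. Note that
$|Dk|\leq Ck/\epsilon$ everywhere. The area of $\Sigma\cap B_r(x)$ is at most $Cr^2$.
For $x\in X$, it is $1+O(r)$ times the area of a flat disc of radius $r$. Therefore
\begin{equation}\label{A2}\tag{A.2}
\begin{gathered}
\int_\Sigma k(x-x')\,dx'=1+O(\epsilon)\qquad(x\in X),\\
\int_\Sigma k(x-x')|x-x'|\,dx'\leq C\epsilon,\qquad
\int_{\Sigma\setminus B_r(x)}k(x-x')\,dx'\leq\frac{C}{(1+r/\epsilon)^{4}}
\qquad(x\in\Sigma).
\end{gathered}
\end{equation}
We define $u(x)=\int_\Sigma k(x-x')\hat f(x')\,dx'$. This function is smooth and
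bounded. The translation estimate for $BV$ functions, applied in charts, gives
\[
\iint_{|x-x'|<r}|\hat f(x)-\hat f(x')|\,dx\,dx'\leq Cr^3 .
\]
Summing over dyadic values of $r/\epsilon$ and using \eqref{A2}, we get
$\|u-f\|_{L^1(X)}\leq C\epsilon$.

Let $P_x$ be the orthogonal projection onto $T_xX$. To compute $\nabla u$, we split
$Dk(x-x')$ into its tangential and normal parts at $x'$, and integrate the
tangential part by parts on $\Sigma$. This gives
\begin{equation}\label{A3}\tag{A.3}
\nabla u(x)=P_x\int_\Sigma k(x-x')\,dD\hat f(x')
+\int_\Sigma k(x-x')\,B(x,x')\,P_xn(x')\,\hat f(x')\,dx',
\end{equation}
where
\[
B(x,x')=-6\,\frac{n(x')\cdot(x-x')}{\epsilon^2+|x-x'|^2}-\mdiv_\Sigma n(x').
\]
Since $\Sigma$ is smooth, $|n(x')\cdot(x-x')|\leq C|x-x'|^2$ and
$|P_xn(x')|\leq C|x-x'|$. It follows that $|B|\leq C$, and that the tangential
gradient of $B$ in $x$ is at most $C/\epsilon$. By \eqref{A2}, the last term of
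\eqref{A3} is bounded by $C_2\epsilon$ for some constant $C_2>0$, and its tangential
derivative is bounded by $C$. We set
\[
m(x)=\int_\Sigma k(x-x')\,d|D\hat f|(x')+C_2\epsilon .
\]
Then $|\nabla u|\leq m$ and $|\nabla m|\leq Cm/\epsilon$. Differentiating
\eqref{A3} and using $m\geq C_2\epsilon$, we get $|\nabla^2u|\leq Cm/\epsilon$.

It remains to integrate $m$, which we do by Fubini's theorem. By \eqref{A2}, the
integral $\int_Xk(x-x')\,dx$ is at most $1+C\epsilon$ for $x'\in X$, and at most
$C(1+|y(x')|/\epsilon)^{-4}$ for $x'\notin X$. A dyadic summation with \eqref{A1}
gives
\[
\int_Xm\leq(1+C\epsilon)|Df|(X)+C\sum_{i\geq0}2^{-4i}\,2^i\epsilon+C\epsilon
\leq|Df|(X)+C\epsilon .
\]
In the same way, for $r\geq\epsilon$, the integral $\int_{S_r}k(x-x')\,dx$ is at most
$C(1+|y(x')|/r)^{-4}$. Hence $\int_{S_r}m\leq Cr$. For $r<\epsilon$, the bound
$|\nabla m|\leq Cm/\epsilon$ gives
$\int_{S_r}m\leq C\frac r\epsilon\int_{S_\epsilon}m\leq Cr$.
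\end{proof}

\end{document}
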